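# User Rankings from Random Comparisons: The Price of Efficient Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ users holds one of $r$ random rankings of $n$ items and answers $k$ random pairwise comparisons. We determine the exponent of the number of users needed to cluster them efficiently, for all polynomial scalings of $r$ and $k\le n$ apart from boundary cases. Above the threshold we give a polynomial-time algorithm. Below it we prove that polynomials of degree $n^{\Omega(1)}$ cannot tell whether two users share a ranking. With $k=\Theta(\log n)$, exhaustive search needs only $O(rn)$ users. The computational threshold is $r^2n$ for $r\le n^{2/3}$, then $r^{7/2}$ up to $r=n$, and then $r^2n^{t/2}$ for $n^{(t-1)/2}\ll r\ll n^{t/2}$. In particular, all rankings can be recovered efficiently from the optimal $\Theta(rn^2\log n)$ comparisons when $r\le n^{4/5-\epsilon}$, and a computational gap opens when $r\ge n^{4/5+\epsilon}$.**

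## I. Introduction

A population with few distinct tastes should be cheap to survey, because each user's answers say something about many others. Mitliagkas, Gopalan, Caramanis and Vishwanath [1] formalized this by letting $m$ users draw their rankings from a pool of $r$ random permutations. Their main assertion for random sampling is that computation costs nothing: an efficient algorithm recovers every ranking from $O(m\log r+rn^2\log n)$ comparisons, the same order as maximum likelihood.

The proof of that assertion has a gap. Their algorithm separates two users only if they disagree on a pair that both have answered. With $k$ answers each, a common pair exists with probability $O(k^2/n^2)$. (A factor $1/\binom n2$ is missing in the proof of [1, Lemma 7].) The sample bound is nevertheless correct in order for exhaustive search. This paper asks when it can be attained efficiently, and what efficiency costs otherwise.

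*Motivating Example:* Let $r=n^{0.9}$, and let each user answer $C\log n$ comparisons. About $n^{1.9}$ users determine the clusters, and about $n^{2.9}$ determine every ranking exactly. We show that polynomial time suffices with $n^{3.15+\epsilon}$ users, and that low-degree methods fail even to cluster with $n^{3.15-\epsilon}$.

Earlier efficient methods for heterogeneous rankings need many answers per user or a small pool. Wu et al. [2] use net-win vectors, as we do, to cluster Bradley–Terry mixtures from $\tilde O(r^2\max\{m,n\})$ comparisons. Nuclear norm regularization [3] uses at least $r$ answers per user. The tensor method of Oh and Shah [4] uses $\tilde O(r^{3.5}n^3)$ samples for $r\ll n^{2/7}$. Mao and Wu [5] show that groups of $O(\log r)$ comparisons identify a mixture of permutations.

The closest thresholds concern Gaussian mixtures, with $k$ playing the role of the squared separation. The spectral lower bound is due to Even, Giraud and Verzelen [6]. Carpentier and Verzelen treat orthogonal, sign-symmetric centers [7], where about $r^4$ samples are needed at polylogarithmic separation. They also treat random Gaussian centers with $r>n$ [8]. The first and last branches of our threshold are ranking counterparts of [6] and [8]. Liu and Li [9] cluster at nearly logarithmic separation with a large polynomial sample.

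The middle branch $r^{7/2}$, which decides the question raised by [1], is not the threshold of any of these models. Their lower bounds also do not apply here. Comparisons carry no additive noise, and permutations have no rotational symmetry. Once an algorithm has found the span of the pool, it may try to use the non-Gaussian coordinates to single out the rankings. Our lower bound rules this out for $r\gg n^{2/3}$ through an exact cancellation.

We build on several known ideas. Lifting a tensor to higher order by a network follows [10], the use of expanders follows Wein [11], and the rounding follows [12], [13]. The lower bound is a dual certificate in the spirit of [11], [14]. We construct it by expanding a Gibbs measure in its marginals instead of its potentials, a device from statistical physics (see, e.g., [15]).

*Organization:* Section II gives the model. Section III presents the algorithms and results, and Section IV proves them.

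*Notation:* We write $N=\binom n2$. "With high probability" means with probability $1-o(1)$. The positive constants $C,c,\epsilon$ depend only on the exponents in (1) and may change from line to line.

## II. Learning from Random Comparisons: Setup

The pool $\sigma_1,\dots,\sigma_r$ consists of independent uniform permutations of $[n]$. User $u$ has an independent uniform *type* $z_u\in[r]$ and holds the ranking $\sigma_{z_u}$. She compares $k$ independent uniform pairs of items. Let $\Omega$ record which pairs each user was asked, and let $A_u$ be the set of items shown to $u$. *Clustering* means finding the exact partition of the users by type. *Exact recovery* means finding every user's ranking.

**Assumption:** For fixed $\rho,\mu>0$ and $\kappa\ge0$, and a large enough constant $C$,
$$r=n^{\rho+o(1)},\qquad m=n^{\mu+o(1)},\qquad k=n^{\kappa+o(1)},\qquad C\log n\le k\le n.\tag{1}$$

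Our threshold is
$$\mu^*=2\rho+\max\Big\{1-2\kappa,\ \ t\Big(\frac{\min\{\rho,1\}}2-\kappa\Big)\Big\},\qquad t=\max\{3,\lceil2\rho\rceil\}.\tag{2}$$

*Model for Lower Bounds:* Given $\Omega$, a function is *$D$-local* if it is a linear combination of products $\prod_{u\in W}G_u$ of the following kind. The set $W$ has at most $D$ users, and for some set $J$ of at most $D$ items, each $G_u$ depends only on how $u$ orders $J\cap A_u$. The sets vary from term to term, and everything may depend arbitrarily on $\Omega$. Every polynomial of degree at most $D/2$ in the answers is $D$-local.

Failure of low-degree polynomials is standard evidence of average-case hardness [16]. It is not a proof that all efficient algorithms fail [17].

## III. Algorithms, Main Results and Implications

### A. Learning with Unlimited Computation

**Theorem 1** (Exhaustive Search). *If $mk\ge Crn\log n$, the users can be clustered with high probability. If $mk\ge CrN\log n$, then with high probability the correct clustering yields exact recovery in polynomial time.*

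The order $rN\log n$ is necessary for exact recovery even when the types are known, by the coupon-collector argument of [1].

### B. Learning in Polynomial Time

Draw two disjoint batches from each user's answers, of independent Poisson$(k/4)$ sizes. With high probability no user runs out. We may therefore assume that in each batch each pair is answered an independent Poisson$(q)$ number of times, where $q=k/(4N)$.

For a block $e$ of $b=\Theta(n)$ items, the *net-win vector* $y_u^e\in\mathbb R^b$ lists each item's wins minus losses among $u$'s comparisons inside $e$, divided by $q\sqrt{b(b^2-1)/3}$.

A *network* is a connected graph of constant size that may have *legs*, which are edges with one free end. Give each edge and leg its own block of items, and each node $v$ its own group $\mathcal G_v$ of $\Theta(m)$ users. From the first batch form
$$X_v=\frac r{|\mathcal G_v|}\sum_{u\in\mathcal G_v}\ \bigotimes_{e\ni v}y_u^e .$$
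Contracting these tensors along the edges gives the *value* $\hat T$, which has one mode per leg. A node of degree one may instead be *pinned* to a user. Its tensor is then her net-win vector from the second batch.

Both algorithms run a large constant number $R$ of rounds, with disjoint blocks and disjoint groups. Two users are clustered together if most rounds link them.

**Algorithm 1** (for $\kappa>\min\{\rho,1\}/2$). For each pair $u,u'$, evaluate a path with $L$ interior nodes whose ends are pinned to $u$ and $u'$. Link the pair if the value exceeds $1/2$. Here $L=0$ if $\kappa>1/2$, and $L$ is a large constant otherwise.

**Algorithm 2** (for $\kappa\le\min\{\rho,1\}/2$).

*Stage 1: Learning candidates.*

1. Evaluate the network of Lemma 4 below. Split its legs into three sets of at least $2\rho+2$ legs each, so that $\hat T$ becomes a tensor of order three. Fix a leg $e_0$ in the second set.
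2. Project $\hat T$, in Frobenius norm, onto the convex set of tensors whose three flattenings have operator norm at most $2$. Call the result $\tilde T$.
3. Repeat the following $n^C$ times. Contract the first mode of $\tilde T$ with a standard Gaussian vector and take the top left singular vector. Reshape it into a matrix with rows indexed by $e_0$, and again take the top left singular vector. Clip its entries to $[-\sqrt{3/b},\sqrt{3/b}]$, and add it and its negative to a list.

*Stage 2: Linking users.* Each user selects the listed vector with the largest inner product with her second-batch $y_u^{e_0}$. Link two users if their selections are within distance $1/2$.

**Theorem 2** (Efficient Clustering). *Suppose $\kappa>1/2$, or suppose that $\kappa<1/2$, $\mu>\mu^*$ and $2\rho\notin\{3,4,\dots\}$. Then the appropriate algorithm runs in polynomial time and clusters all users with high probability.*

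*Proof sketch:* An expander forces all its nodes to use users of one type. The network thus turns noisy moments of order $t$ into an accurate moment of much higher order, whose components are nearly orthogonal. When $r\ll n$, long paths along the edges reduce the effective dimension from $n$ to $r$. See Section IV-B.

For the converse, let $\mathbb E_=$ and $\mathbb E_{\ne}$ denote expectation given $\Omega$ and, respectively, $z_1=z_2$ or $z_1\ne z_2$.

**Theorem 3** (Low-Degree Lower Bound). *Suppose $\kappa<1/2$ and $\mu<\mu^*$. There is $\delta>0$ such that for large $n$, with probability at least $1-n^{-\delta}$ over $\Omega$, every $n^\delta$-local function $f$ satisfies*
$$|\mathbb E_=f-\mathbb E_{\ne}f|\le n^{-\delta}\sqrt{\operatorname{Var}_{\ne}f}.$$

*Proof sketch:* We imitate the event $z_1=z_2$ by a small signed reweighting of the hidden variables. Interactions among few items are imitated through the pool, and interactions among many items through the types of other users. See Section IV-C.

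**Implications of Theorems 1–3:**

- For $k=\Theta(\log n)$, exhaustive search clusters with $O(rn)$ users. Up to factors $n^{o(1)}$, the computational threshold is as follows.

| Pool size | Number of users |
|---|---|
| $r\le n^{2/3}$ | $r^2n$ |
| $n^{2/3}\le r\le n$ | $r^{7/2}$ |
| $n^{(t-1)/2}\ll r\ll n^{t/2}$, $t\ge3$ | $r^2n^{t/2}$ |

- The two terms in the sample bound of [1] balance at $k=\Theta(\log n)$ and $m=\Theta(rN)$. There $\mu=\rho+2$, which exceeds $\mu^*$ exactly when $\rho<4/5$. So **efficient exact recovery at the optimal sample size is possible for $\rho<4/5$, and low-degree methods fail for $\rho>4/5$.**
- Active sampling clusters efficiently with $O(\log n)$ answers per user for every polynomial $r$ [1]. Besides saving samples, it therefore removes a computational barrier.

**Remark.** *Local functions may use any comparison within $A_u$, whether or not it was asked. Hence the threshold is unchanged if each user fully ranks the items shown to her.*

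## IV. Proofs of Main Results

### A. Proof of Theorem 1

Measure the distance between rankings by the fraction of pairs on which they disagree. With high probability the pool rankings are at mutual distance at least $0.45$, by McDiarmid's inequality, and each type has at least $m/(2r)$ users. Condition on such a pool and types, and split each user's answers into halves.

Call a ranking *popular* if it agrees with the entire first half of at least $m/(2r)$ users. Every $\sigma_a$ is popular. A ranking farther than $0.1$ from the pool is popular with probability at most
$$\big(2er\cdot0.9^{\lfloor k/2\rfloor}\big)^{m/(2r)}\le e^{-ckm/r}=o(1/n!).$$
Take a maximal family of popular rankings at mutual distance above $0.2$. With high probability it has exactly one member within $0.1$ of each $\sigma_a$, and no other members.

A user agrees with her own representative on at least $90\%$ of all pairs, and with any other on at most $65\%$. By Hoeffding's inequality, the second halves classify all users.

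For the second claim, $\sigma_a$ is found by topological sorting once its $n-1$ adjacent pairs have been compared [1, Lemma 1]. Some type misses such a pair with probability at most $rn\,e^{-mk/(2rN)}=o(1)$. ∎

### B. Proof of Theorem 2

We first bound the second moment of any network, and then apply the bound to each algorithm.

Given the pool and the types, write $y_u^e=\xi_{z_u}^e+\eta_u^e$, where $\xi^e_{z_u}$ is the mean. All these vectors lie in the $(b-1)$-dimensional space of vectors with zero sum. The vector $\xi_a^e$ is a uniformly permuted, normalized copy of $(b-1,b-3,\dots,1-b)$. So the $\xi_a^e$ are independent unit vectors with
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top=I/(b-1),\qquad\|\xi\|_\infty\le\sqrt{3/b}.$$
The $\eta_u^e$ are conditionally independent and centered. The Laplacian of the complete graph is $bI$ on this space, so their covariance is $\nu I$ with $\nu=3/(q(b^2-1))=\Theta(1/k)$.

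When $\kappa<1/2$ we have $\mu>2\rho$. With probability $1-n^{-\omega(1)}$, each type then makes up a fraction $(1+O(n^{-\epsilon}))/r$ of each group. In Lemmas 1, 2 and 4 we condition on such types. When $\kappa>1/2$ no groups are used.

Let $E$ be the set of edges, excluding legs. A *half-edge* is an incidence of a node with an edge or leg. Expand $\hat T$ by choosing one user at each node, and $\xi$ or $\eta$ at each half-edge. Let $H$ be the set of half-edges that carry $\eta$. Let $F\subseteq E$ be the set of edges that have no half-edge in $H$ and whose two users have the same type. This splits $\hat T$ into a constant number of terms $\hat T_{H,F}$. The *main term* is $\hat T_{\emptyset,E}$.

**Lemma 1** (Second moments). *Let $Z$ be the set of unpinned nodes touched by $H$. Let $c(F)$ count the components of $F$, including isolated nodes, that contain no pinned node. Then $\mathbb E\|\hat T_{H,F}\|^2=O(Q)$, where*
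$$Q=r^{c(F)}(r/m)^{|Z|}(n/k)^{|H|}\,n^{-|E\setminus F|}.$$

*Proof:* The squared norm is a sum over two choices of users, with type labelings $a$ and $a'$. Each expectation factors over blocks. It vanishes unless the two choices agree at every node touched by $H$. For fixed labelings, summing over users gives $O(r/m)$ at each node of $Z$ and $O(1)$ at every other node.

An edge of $F$ contributes $1$. Any other edge $vw$ contributes

- $\mathbb 1[\{a_v,a_w\}=\{a'_v,a'_w\}]/(b-1)$ if neither end carries $\eta$;
- $\nu\,\mathbb 1[a_w=a'_w]$ if only the end at $v$ does;
- $\nu^2(b-1)$ if both do.

A leg at $v$ contributes $\nu(b-1)$ if it carries $\eta$, and $\mathbb 1[a_v=a'_v]$ otherwise.

Both labelings are constant on the components of $F$, so there are at most $r^{c(F)}$ choices of $a$. Each component without a pinned node has a half-edge outside $F$. Given $a$, this leaves at most two values for $a'$ on that component. ∎

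**Lemma 2** (Paths). *In the range of Algorithm 1, $\mathbb E(\hat T-\mathbb 1[z_u=z_{u'}])^2\le n^{-\epsilon}$.*

*Proof:* The main term is $(1+O(n^{-\epsilon}))\mathbb 1[z_u=z_{u'}]$. For $\kappa>1/2$, every other term has $Q\le n/k^2$, which suffices.

Now let $\rho/2<\kappa<1/2$. Put $\omega=r^2n/(mk^2)\le n^{-\epsilon}$ and $\lambda=\max\{n^{-1/2},r\sqrt n/(mk)\}$. Since $\lambda\sqrt n/k=\max\{1/k,\omega/r\}$, we have
$$r\lambda^2\,n/k^2\le n^{-\epsilon}.\tag{3}$$

In any other term, $F$ breaks the path into at least two segments. Share the factor $1/n$ of each missing edge equally between its ends. An interior segment contributes at most $r\lambda^2$, except that a single node with both half-edges in $H$ contributes $\omega$. An end segment contributes at most $\sqrt n/k$, and at most $\lambda$ if it has two or more nodes.

By (3), $Q\le n^{-\epsilon/2}$ unless all $L$ interior nodes are exceptional. In that case $Q\le\omega^Ln/k^2$, which is polynomially small for large $L$. ∎

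For a set $P$ of nodes, let $\partial P$ count its legs and the edges leaving it.

**Lemma 3** (Expanding networks). *For $t\ge3$ there are arbitrarily large $\ell$ with the following property. There are arbitrarily large networks with $\ell$ legs and all degrees $t$, in which $\partial P\ge t$ for every nonempty $P$, and $\partial P\ge\ell$ whenever $|P|\ge\ell$.*

*Proof:* A random $t$-regular graph has edge expansion at least some $c_0>0$ with high probability [18]. Its girth exceeds any fixed $g$ with probability bounded away from zero [19]. Fix $j\ge1$, put $\ell=(t-2)j+2$, and take such a graph with $g\ge\max\{\ell,\ell/c_0\}$. Delete a path on $j$ vertices, so that the $\ell$ edges leaving it become legs.

Now $\partial P$ is the size of a cut in the original graph. If the smaller side has $s\le g$ vertices, it induces a forest, so $\partial P\ge(t-2)s+2$. Otherwise $\partial P\ge c_0g\ge\ell$. The complement of $P$ contains the deleted path, so both bounds follow.

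Every component has a leg, so there are at most $\ell$ components. In a large graph one of them has at least $\ell$ nodes and thus takes all the legs. Hence the network is connected. ∎

**Lemma 4** (Lifting). *In the range of Algorithm 2, there is a network with as many legs as desired such that*
$$\mathbb E\|\hat T-T\|^2\le rn^{-\epsilon},\qquad\text{where } T=\sum_{a=1}^r\ \bigotimes_{\text{legs }e}\xi_a^e .$$

*Proof:* Take a network from Lemma 3 with $n_0$ nodes, where $n_0$ is large compared with $\ell$. If $\rho<1$, also subdivide each edge and leg by $L$ nodes of degree two, where $L$ is large compared with $n_0$.

The main term differs from $T$ only by weights $1+O(n^{-\epsilon})$ on uncorrelated summands. It remains to show $Q\le rn^{-\epsilon}$ for every other nonzero term. In such a term, either $Z\ne\emptyset$ or $F$ has at least two components.

For each $v\in Z$ in turn, add its remaining half-edges to $H$ and remove their edges from $F$. Each removed edge multiplies $Q$ by $1/k$, and each other added half-edge multiplies it by $n/k\ge1$. At most $\deg v-1$ edges are removed, and if any is removed then $c(F)$ increases. Since $k^{\deg v-1}\le rn^{o(1)}$, this lowers $Q$ by at most a factor $n^{o(1)}$.

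We may thus assume that all half-edges at $Z$ lie in $H$. Sharing the factors $1/n$ as before gives
$$Q\le n^{\ell/2}\prod_{v\in Z}\frac{r^2}m\Big(\frac{\sqrt n}k\Big)^{\deg v}\ \prod_Prn^{-\partial P/2},\tag{4}$$
where $P$ runs over the components of $F$ outside $Z$.

*Case $\rho\ge1$.* Every factor in the two products is at most $n^{-\epsilon}$, because $\mu>\mu^*$ and $t>2\rho$. If some $|P|\ge\ell$, its factor times $n^{\ell/2}$ is at most $r$, and there is at least one further factor. Otherwise there are at least $n_0/\ell$ factors, which outweigh $n^{\ell/2}$.

*Case $\rho<1$.* Here $t=3$. Put $\gamma=\sqrt{n/r}$. Since $\mu>\mu^*$, a node of $Z$ contributes at most $n^{-\epsilon}$ if its degree is two, and at most $\gamma^3n^{-\epsilon}$ if it is three. Let $Z_3$ be the set of nodes of the second kind. Then (4) gives
$$Q\le n^{-\epsilon|Z|}\ \gamma^{\ell+3|Z_3|-\sum_P\partial P}\ r^{\ell/2}\prod_Pr^{1-\partial P/2}.\tag{5}$$
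We always have $\partial P\ge2$. By Lemma 3, $\partial P\ge3$ if $P$ contains an original node, and $\partial P\ge\ell$ if it contains $\ell$ of them.

If $|Z|\ge L$, the first factor of (5) outweighs the rest. Otherwise every subdivided path has a node outside $Z$. Walk along a path, from a node of $Z_3$ or from the free end of a leg, until the first such node. These walks end at distinct boundary half-edges, so $\sum_P\partial P\ge\ell+3|Z_3|$. The power of $\gamma$ is therefore at most $1$.

Suppose some $P$ contains $\ell$ original nodes. Then the powers of $r$ multiply to at most $r$. We gain a further factor $n^{-\epsilon}$ if $Z\neq\emptyset$. If $Z=\emptyset$, some edge joins two components and we gain $\gamma^{-2}$.

If no $P$ contains $\ell$ original nodes, then (5) has at least $n_0/\ell$ factors of size at most $n^{-\epsilon}$ or $r^{-1/2}$. These outweigh $r^{\ell/2}$. ∎

**Lemma 5** (Rounding). *For each type $a$, with probability $1-O(n^{-\epsilon})$, the list of a given round contains a vector within $0.01$ of $\xi_a^{e_0}$.*

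*Proof:* Write $T=\sum_a\omega_a^1\otimes\omega_a^2\otimes\omega_a^3$ according to the three sets of legs. For $a\ne a'$ we have $\mathbb E\langle\omega_a^j,\omega_{a'}^j\rangle^2=O(n^{-2\rho-2})$. So with probability $1-O(n^{-1/2})$, all three Gram matrices are within $n^{-1/4}$ of the identity in Frobenius norm.

On this event $T$ lies in the convex set of Step 2, so $\|\tilde T-T\|\le\|\hat T-T\|$. Writing $T(\cdot)$ for contraction in the first mode, we also have
$$T(\omega_a^1)=\omega_a^2\otimes\omega_a^3+o(1),\qquad\sum_a\|(\tilde T-T)(\omega_a^1)\|^2\le2\|\tilde T-T\|^2 .$$
Fix a small constant $\delta_0$. By Lemma 4, the expected fraction of types with $\|\tilde T(\omega_a^1)-\omega_a^2\otimes\omega_a^3\|>\delta_0$ is $O(n^{-\epsilon})$. The types are exchangeable, so this also bounds the probability for a given $a$. Suppose $a$ is not such a type.

Write the Gaussian vector as $g\omega_a^1+G^\perp$. We use the bound [20]
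$$\mathbb P\Big(\big\|\textstyle\sum_ig_iM_i\big\|_{\rm op}\ge s\Big)\le(d_1+d_2)e^{-s^2/(2\varsigma^2)},$$
valid for independent standard Gaussians $g_i$ and $d_1\times d_2$ matrices $M_i$, where $\varsigma^2=\max\{\|\sum M_iM_i^\top\|_{\rm op},\|\sum M_i^\top M_i\|_{\rm op}\}$. The flattening constraints give $\varsigma^2\le4$ for $\tilde T(G^\perp)$. Hence $\|\tilde T(G^\perp)\|_{\rm op}\le C\sqrt{\log n}$ with probability at least $1/2$.

Independently, $g\ge C\sqrt{\log n}/\delta_0$ with inverse polynomial probability. With $n^C$ trials, both events occur in some trial except with probability $e^{-n}$. In that trial the contracted matrix, divided by $g$, is within $2\delta_0$ of $\omega_a^2\otimes\omega_a^3$ in operator norm.

The two singular vector steps then return vectors within $O(\delta_0)$ of $\pm\omega_a^2$ and of $\pm\xi_a^{e_0}$, respectively. Clipping does not increase the last distance. ∎

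*Proof of Theorem 2:* For Algorithm 1, Lemma 2 shows that a round errs on a given pair with probability $O(n^{-\epsilon})$. The rounds are independent given the types. So the majority errs with probability $O(n^{-\epsilon R/2})=o(m^{-2})$.

For Algorithm 2, fix a listed vector $w$. The second-batch score $\langle y_u^{e_0},w\rangle$ is a compound Poisson variable whose variance and jumps are $O(1/k)$. Since $k\ge C\log n$, Bernstein's inequality shows that with high probability all scores are within $0.01$ of their means.

If the conclusion of Lemma 5 holds for $a$, every user of type $a$ then selects some $w$ with $\langle\xi_a^{e_0},w\rangle\ge0.97$. As $\|w\|\le1$, this gives $\|w-\xi_a^{e_0}\|<1/4$. Moreover, for $a\ne a'$ we have $\langle\xi_a^{e_0},\xi_{a'}^{e_0}\rangle\le1/3$ with probability $1-O(1/n)$. When these events hold for $a$ and $a'$, the round treats all users of both types correctly.

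The events in different rounds are independent. For large $R$, a union bound over pairs of types shows that every majority is correct.

The networks have constant size, and Step 2 is a semidefinite program that need only be solved to accuracy $1/n$. The running time is thus polynomial. ∎

### C. Proof of Theorem 3

Let $D=\lfloor n^\delta\rfloor$, where $\delta<\rho/2$ is chosen at the end. The constants $C$ and $\epsilon$ do not depend on $\delta$. We construct a random variable $V$ of small norm such that
$$\mathbb E_=f-\mathbb E_{\ne}f=\mathbb E_{\ne}[Vf]\quad\text{for every $D$-local }f.\tag{6}$$
By symmetry, we take $z_1=z_2=1$ under $\mathbb E_=$, and $(z_1,z_2)=(1,2)$ under $\mathbb E_{\ne}$.

Let $\sigma_a$ be the order of the coordinates of a uniform point $x_a\in[0,1]^n$. Write $\mathbb E_0$ for the integral over $[0,1]^n$, and $\mathsf E_i$ for integration over coordinate $i$ alone. The *component on $S$* of a function is its image under $\prod_{i\in S}(1-\mathsf E_i)\prod_{i\notin S}\mathsf E_i$.

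Fix a cutoff $h\in\{1,t\}$. Let $\Pi_{\rm lo}$ sum the components with $1\le|S|<h$, and let $\Pi_{\rm hi}=1-\mathbb E_0-\Pi_{\rm lo}$. On functions of at most $D$ coordinates, both have norm at most $K=(2D)^h$ with respect to the supremum norm.

For $|S|\le D$, consider the functions of $x_S$ that are polynomials of degree at most $D$ on each of the $|S|!$ order cells and are annihilated by every $\mathsf E_i$ with $i\in S$. Choose an orthonormal basis of each such space. Together they form an orthonormal family $\{w_\beta\}$, and we write $S(\beta)$ for the set belonging to $w_\beta$. For $S=\emptyset$ the basis is the constant $1$.

**Lemma 6** (Basis). *Each $S$ has at most $D^{3|S|}$ basis functions, each bounded by $D^{3|S|}$. If $G$ depends only on the order of a set $J$ of at most $D$ coordinates, then $G=\sum_{S(\beta)\subseteq J}\mathbb E_0[Gw_\beta]\,w_\beta$.*

*Proof:* With $s=|S|$, the dimension is at most $s!(D+1)^s$. Apply Markov's polynomial inequality along segments from a point where $|w_\beta|$ is maximal. It shows that $|w_\beta|$ is at least half its maximum on a copy of an order cell scaled by $1/(4D^2)$. Hence $\|w_\beta\|_\infty\le2(2D)^s\sqrt{s!}$.

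Integrating $G$ over some coordinates leaves a polynomial of degree at most $D$ on each order cell of the others. So every component of $G$ lies in the corresponding space. ∎

**An inverse problem.** Let $\mathbb R\oplus\mathfrak n$ be a finite-dimensional commutative algebra in which $\mathfrak n$ is a nilpotent ideal. For a bounded $\mathfrak n$-valued function $\phi$ on $[0,1]^n$, put
$$p=e^\phi/\mathbb E_0e^\phi,\qquad p_A=\mathbb E_0[p\mid x_A],\qquad\langle G\rangle=\mathbb E_0[Gp].$$
All exponentials and inverses here are finite series.

Suppose we are given bounded $\mathfrak n$-valued functions $\psi=\Pi_{\rm lo}\psi$ and $\Xi_u=\Xi_u(x_{A_u})$ for $u\in[m]$. We seek $\phi$ such that, with $g_u=\Xi_u/p_{A_u}$,
$$\mathbb E_0\phi=0,\qquad\Pi_{\rm lo}\,p=\psi,\qquad\Pi_{\rm hi}\,\phi=\frac1r\,\Pi_{\rm hi}\sum_{u\ge3}g_u.\tag{7}$$
This is equivalent to
$$\phi=\psi-\Pi_{\rm lo}(p-1-\phi)+\frac1r\,\Pi_{\rm hi}\sum_{u\ge3}\frac{\Xi_u}{p_{A_u}}.\tag{8}$$
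If two functions agree modulo $\mathfrak n^j$, their right-hand sides in (8) agree modulo $\mathfrak n^{j+1}$. So there is a unique solution, and iteration from $0$ reaches it in finitely many steps. Define
$$\Lambda=\langle g_1g_2\rangle-\langle g_1\rangle\langle g_2\rangle .$$

Now introduce indeterminates by
$$\psi=\sum_{1\le|S(\beta)|<h}\theta_\beta w_\beta,\qquad\Xi_u=\sum_{S(\beta)\subseteq A_u}\theta_{u,\beta}w_\beta .$$
The iteration commutes with algebra homomorphisms. It therefore defines a formal series $\Lambda=\sum_Mc_M\theta^M$ that is valid under every nilpotent substitution. Since $\Lambda$ is bilinear in $(\Xi_1,\Xi_2)$, each monomial has exactly one factor for each of users $1$ and $2$.

Call the factors of $\theta^M$, counted with multiplicity, its *nodes*. A factor $\theta_\beta$ is a *pool node*, and a factor $\theta_{u,\beta}$ is a *user node*. We use the following notation.

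- $I$ is the union of the sets $S(\beta)$ over all nodes.
- $U$ is the set of users $u\ge3$ that appear, and $P$ is the number of pool nodes.
- The *support* $B_v$ is $S(\beta)$ for a pool node and $A_u\cap I$ for a user node.
- $|M|=\sum_v|B_v|$.

Let $\mathcal M$ be the finite set of monomials with $c_M\ne0$, at most $D+2$ nodes, at most one node per user, and $|I|\le D$.

**Lemma 7** (Cancellations). *Let $M\in\mathcal M$.*

*(a) Every item of $I$ lies in at least two supports.*

*(b) All supports are nonempty, and those of users in $U$ have size at least $h$.*

*(c) If $h=1$, the supports form a connected hypergraph.*

*(d) If $h=3$, an item of $I$ in no user support lies in at least three pool supports.*

*(e) $|c_M|\le D^{C|M|}r^{-|U|}$.*

*Proof:* Work in the algebra in which all monomials not dividing $\theta^M$ are zero. Every iterate then depends only on $x_I$, and each $g_u$ depends only on $x_{A_u\cap I}$.

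(a) Suppose $i\in S(\beta)$ for only one node. Let $\theta$ be its variable, so that $\theta^2=0$. Consider the functions $G+\theta G'$ in which $G$ and $G'$ are free of $\theta$, $G$ does not depend on coordinate $i$, and $\mathsf E_iG'=0$. They form an algebra that contains the inputs and is preserved by every $\mathsf E_j$. So it contains all iterates and $\Lambda$. A constant function in this algebra has no $\theta$ term, so $c_M=0$.

(b) If $u\in U$ has a support smaller than $h$, then $\Pi_{\rm hi}g_u=0$ at every step and $\Lambda$ does not involve $u$. If user $1$ or $2$ has empty support, then her $g_u$ is constant and $\Lambda=0$.

(c) Suppose the nodes split into two nonempty classes with disjoint sets of items. For $h=1$, the sum of the two separate solutions solves (7), and $p$ factors. Then $\Lambda$ vanishes if users $1$ and $2$ are in different classes, and involves only one class otherwise.

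(d) By (a), we need only exclude an item $i$ that lies in exactly two pool supports and no user support. The variables of these two nodes generate an ideal $\mathfrak a$ with $\mathfrak a^3=0$. Let $\phi^0$ be the solution when those variables are set to zero. It does not depend on coordinate $i$, and $\phi\equiv\phi^0$ modulo $\mathfrak a$. So $\chi=\phi-\mathsf E_i\phi$ takes values in $\mathfrak a$, and
$$\mathsf E_ie^\phi=e^{\mathsf E_i\phi}\big(1+\tfrac12\mathsf E_i\chi^2\big)=\exp\big(\mathsf E_i\phi+\tfrac12\mathsf E_i\chi^2\big).$$

By (7), $\Pi_{\rm hi}\phi$ does not depend on coordinate $i$. Thus $\chi$ is a sum of functions of coordinate $i$ and at most one other. It follows that $\mathsf E_i\chi^2$ is a sum of functions of at most two coordinates, and $\Pi_{\rm hi}$ annihilates it.

Hence $\mathsf E_ip$ arises from a centered potential with the same high part as $\phi$. It has the same marginals as $p$ on the sets $A_u$ of the users that appear. Finally $\Pi_{\rm lo}\mathsf E_ip=\mathsf E_i\psi$, which is $\psi$ with the variables of the two nodes set to zero. By uniqueness, this potential is $\phi^0$.

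Since $\Lambda$ depends on $p$ only through $\mathsf E_ip$, it is free of those variables. So $c_M=0$.

(e) Put $\tau=1/(10K)$ and $\eta=\tau/(4K(D+2))$. Assign radius $\eta/\|w_\beta\|_\infty$ to $\theta_\beta$. Assign radius $r\eta/\|w_\beta\|_\infty$ to $\theta_{u,\beta}$ for $u\ge3$, and $1/\|w_\beta\|_\infty$ for $u\le2$. Give the algebra the $\ell_1$ norm on coefficients weighted by these radii, which is submultiplicative. Give functions the corresponding supremum norm.

If $\mathbb E_0\phi=0$ and $\|\phi\|\le\tau$, then $\|p-1-\phi\|\le2\tau^2$ and $\|1/p_A\|\le2$. The right-hand side of (8) then has norm at most $2K\tau^2+2K(D+2)\eta\le\tau$. So the solution has norm at most $\tau$, and $\|\Lambda\|\le7$. Therefore
$$|c_M|\le7\,r^{-|U|}\prod_v\big(\|w_{\beta_v}\|_\infty/\eta\big).$$
Now apply Lemma 6 and (b). ∎

**The reweighting.** Call the types $1,\dots,r'=\lceil r/2\rceil$ *live*, and let $\mathcal D$ be the set of remaining types. For $u\ge3$ and live $a$, define the centered variable
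$$\zeta_{u,a}=r\Big(\mathbb 1[z_u=a]-\frac{\mathbb 1[z_u\in\mathcal D]}{|\mathcal D|}\Big).$$
For $M\in\mathcal M$, consider the injections $a(\cdot)$ from its nodes to the live types that send the nodes of users $1$ and $2$ to types $1$ and $2$. Averaging over these, set
$$V_M=\operatorname*{avg}_{a(\cdot)}\ \prod_vw_{\beta_v}(x_{a(v)})\prod_{u\in U}\zeta_{u,a(u)},\qquad V=\sum_{M\in\mathcal M}c_MV_M .$$

**Lemma 8** (Exact imitation). *This $V$ satisfies (6).*

*Proof:* Condition on $(x_a)_{a\in\mathcal D}$, and consider one product in $f$, with item set $J$. After subtracting constants from its factors and expanding, we may assume that $f=\prod_{u\in W}G_u(x_{z_u})$, where $\{1,2\}\subseteq W$, $|W|\le D+2$, and $\sum_{a\in\mathcal D}G_u(x_a)=0$ for $u\ge3$.

Take commuting symbols $\tau_u$, $u\in W$, with $\tau_u^2=0$. Put $g_u=\tau_uG_u$ for $u\in W$, and $g_u=0$ otherwise. Then $f$ is a coefficient of
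$$\mathbf F=g_1(x_{z_1})\,g_2(x_{z_2})\prod_{u\ge3}\big(1+g_u(x_{z_u})\big).$$
Because $\tau_u^2=0$, averaging over $z_u$ gives
$$\mathbb E_{z_u}\big[1+g_u(x_{z_u})\big]=1+\frac1r\sum_{a'\le r'}g_u(x_{a'})=\prod_{a'\le r'}e^{g_u(x_{a'})/r},$$
$$\mathbb E_{z_u}\big[\zeta_{u,a}(1+g_u(x_{z_u}))\big]=g_u(x_a)=g_u(x_a)\prod_{a'\le r'}e^{g_u(x_{a'})/r}.$$

Let $\tilde\phi=\frac1r\sum_{u\ge3}g_u$ and $\mathcal Z=\mathbb E_0e^{\tilde\phi}$, and define $p$ and $\langle\cdot\rangle$ from $\tilde\phi$. The live points are independent, so
$$\mathbb E_=\mathbf F-\mathbb E_{\ne}\mathbf F=\mathcal Z^{r'}\big(\langle g_1g_2\rangle-\langle g_1\rangle\langle g_2\rangle\big),\qquad\mathbb E_{\ne}[V_M\mathbf F]=\mathcal Z^{r'}\theta^M,$$
where we substitute the nilpotent values $\theta_\beta=\langle w_\beta\rangle$ and $\theta_{u,\beta}=\langle g_uw_\beta\rangle$.

Both $p$ and $g_up$ depend only on the order of $J$. By Lemma 6, the substitution gives $\psi=\Pi_{\rm lo}p$ and $\Xi_u=g_up_{A_u}$. So $\tilde\phi-\mathbb E_0\tilde\phi$ solves (7), and the covariance above equals $\sum_Mc_M\theta^M$.

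Only $\mathcal M$ contributes to this sum. Indeed, a product of $D+3$ variables vanishes, a product of two variables of one user vanishes, and a variable with $S(\beta)\not\subseteq J$ is zero. ∎

**Lemma 9** (Norm). *For every $\Omega$,*
$$\mathbb E_{\ne}V^2\le\sum_{M\in\mathcal M}D^{C|M|}\,r^{-2|U|-P}.$$

*Proof:* Write $\mathbb E_{\ne}V_M^2$ as an average over two independent injections $a$ and $a'$. A user $u\in U$ contributes $r\mathbb 1[a(u)=a'(u)]+r/|\mathcal D|$. The basis functions together contribute $0$ or $1$. They contribute $0$ unless $a'$ sends every pool node into the image of $a$.

Since $D^2=o(r)$, the law of $a'$ is at most twice the law of independent uniform choices from $\{3,\dots,r'\}$. Hence $\mathbb E_{\ne}V_M^2\le2\cdot6^{|U|}(3D/r)^P$.

Variables $V_M$ with different sets $U$ are orthogonal, because the $\zeta_{u,a}$ are centered. Those with different sets $I$ are also orthogonal, because some coordinate of some $x_a$ then occurs in just one basis function. For fixed $(I,U)$, at most $D^{Cj}$ monomials have $|M|=j$. Apply Cauchy–Schwarz within each such class, with weights $D^{-2C|M|}$, and use Lemma 7(e). ∎

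*Proof of Theorem 3:* We average Lemma 9 over $\Omega$. A union bound over the $2k$ positions in a user's questions gives $\mathbb P(B\subseteq A_u)\le(2k/(n-1))^{|B|}$. These events are independent across users.

A monomial of size $j$, together with its supports, is specified by one of at most $D^{Cj}$ patterns, a choice of $|I|$ items, and a choice of $|U|$ users. Let $j_{\rm user}$ be the total size of the user supports. Each pattern then contributes at most $D^{Cj}n^{\Phi+o(1)j}$, where
$$\Phi=|I|+(\mu-2\rho)|U|-\rho P-(1-\kappa)j_{\rm user}.$$
We claim that, for a suitable $h$, every pattern allowed by Lemma 7 has $\Phi\le-\epsilon j$.

*Case $\mu<2\rho+1-2\kappa$.* Take $h=1$, so that there are no pool nodes. Choose $\epsilon$ with $1-2\kappa-2\epsilon\ge\max\{0,\mu-2\rho\}$. By Lemma 7(a) and (c), $|I|\le j/2$ and $|U|\le j-|I|$. Hence
$$\Phi\le|I|+(1-2\kappa-2\epsilon)(j-|I|)-(1-\kappa)j=2(\kappa+\epsilon)|I|-(\kappa+2\epsilon)j\le-\epsilon j.$$

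*Case $2\rho+1-2\kappa\le\mu<\mu^*$.* Take $h=t$. If $\rho>1$, put $\alpha=1/2$. If $\rho\le1$, then $t=3$ and $3(\rho/2-\kappa)>1-2\kappa>0$. This forces $\rho>2/3$ and $\kappa<\rho/2$, and we take $\alpha>1/3$ slightly below $\rho/2$. In both situations,
$$\kappa<\alpha\le\tfrac12,\qquad\alpha(t-1)<\rho,\qquad\mu-2\rho<t(\alpha-\kappa).\tag{9}$$

Let each pool node give $\alpha$ to each item of its support, and let each user node give $1-\alpha$. Every item of $I$ receives at least $1$. For $\rho>1$ this is Lemma 7(a), and for $\rho\le1$ it follows from Lemma 7(a) and (d). Thus
$$\Phi\le\sum_{\text{pool }v}\big(\alpha|B_v|-\rho\big)+\sum_{u\in U}\big(\mu-2\rho-(\alpha-\kappa)|B_u|\big)-(\alpha-\kappa)\big(|B_1|+|B_2|\big).$$
Pool supports have size at most $t-1$, and supports in $U$ have size at least $t$. By (9), each node therefore contributes at most $-\epsilon|B_v|$. This proves the claim.

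For small enough $\delta$, it follows that
$$\mathbb E_\Omega\mathbb E_{\ne}V^2\le\sum_{j\ge2}\big(D^Cn^{-\epsilon+o(1)}\big)^j\le n^{-3\delta}.$$
By Markov's inequality, $\mathbb E_{\ne}V^2\le n^{-2\delta}$ with probability at least $1-n^{-\delta}$. Applying (6) and Cauchy–Schwarz to $f-\mathbb E_{\ne}f$ completes the proof. ∎

## V. Conclusion

Under random sampling, shared rankings can be identified from far fewer comparisons than low-degree methods can exploit. The exponent (2) separates success in polynomial time from failure of all local functions. With logarithmically many answers per user, it shows that the efficient order-optimal recovery sought in [1] is achievable up to $r=n^{4/5-\epsilon}$, and gives evidence that the exponent $4/5$ cannot be improved.

The results have three limitations. They determine exponents only, and leave open the jump points $\kappa=1/2$ and $2\rho\in\{3,4,\dots\}$. The degree of the polynomial running time grows near the threshold. Finally, the converse covers local functions and is not a reduction from a standard hard problem.
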